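# HÖLDER CONTINUITY OF THE FLUX FOR THE OPTIMAL MIXTURE OF TWO ISOTROPIC MATERIALS IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relaxed problem of mixing two isotropic materials in a bounded open set of $\mathbb R^N$, $N\ge2$, so as to maximize the energy of a Dirichlet problem. Casado-Díaz proved that the optimal flux is bounded if the boundary is $C^{1,1}$ and the source is in $L^p$, $p>N$. We show that it is Hölder continuous up to the boundary, in every dimension and for every pair of materials. It is enough that the boundary be $C^{1,\eta}$ and that the source be the divergence of a Hölder continuous field. The latter condition is also necessary. On $C^{1,\eta}$ domains, the same conclusion holds for the minimization of the first eigenvalue. We also give planar examples, with constant source and analytic convex domain, which show that the Hölder exponent cannot in general exceed $1/2$ and that the known $H^1$ regularity of the flux cannot be raised to $W^{1,p}$ for any $p>2$.

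**Key words.** optimal design, relaxation, degenerate elliptic equation, Hölder continuity, Liouville theorem

**AMS subject classifications.** 49J20, 35B65, 35J70

## 1. Introduction.

Two isotropic materials, with coefficients $0<\alpha<\beta$, are to fill a bounded open set $\Omega\subset\mathbb R^N$, and only a volume $\kappa$ of the first one is available. The compliance problem asks for the arrangement that maximizes the energy produced by a source $f$. For $N=2$ and $f=1$, it describes the stiffest bar in torsion, and also the largest flow of two viscous fluids through a pipe. An optimal arrangement need not exist. Murat and Tartar [15] showed that existence is restored by admitting laminates. With $c=\beta/\alpha-1$, and after dividing the equation by $\beta$, the relaxed problem is

$$\begin{cases}\displaystyle\max\int_\Omega\frac{|\nabla u_\theta|^2}{1+c\theta}\,dx,\qquad \theta\in L^\infty(\Omega;[0,1]),\quad\int_\Omega\theta\,dx\le\kappa,\\[2mm] \displaystyle-\operatorname{div}\frac{\nabla u_\theta}{1+c\theta}=f\ \text{ in }\Omega,\qquad u_\theta\in H^1_0(\Omega).\end{cases}\tag{1.1}$$

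All solutions $\hat\theta$ have the same flux $\hat\sigma=\nabla u_{\hat\theta}/(1+c\hat\theta)$. For a certain threshold $\hat\mu$, the material $\alpha$ occupies $\{|\hat\sigma|>\hat\mu\}$ and the material $\beta$ occupies $\{|\hat\sigma|<\hat\mu\}$. On the remaining set, the materials are layered orthogonally to $\hat\sigma$. The state minimizes a convex functional whose integrand is affine in $|\nabla u|$ on an interval [9], [11], so its equation loses ellipticity on a whole annulus of gradients.

The main theorem of Casado-Díaz [3, Theorem 3.1] states in particular that, for $\Omega\in C^{1,1}$,

$$f\in L^p(\Omega),\ p>N\ \Longrightarrow\ \hat\sigma\in L^\infty(\Omega)^N,\tag{1.2}$$

$$f\in W^{1,1}(\Omega)\cap L^2(\Omega)\ \Longrightarrow\ \hat\sigma\in H^1(\Omega)^N.\tag{1.3}$$

In the second case, it also shows that $\hat\theta$ can be differentiated along the level sets of the state. Earlier interior estimates are in [11] and [2]. The method was subsequently applied to the first eigenvalue in [4] and to the $p$-Laplacian in [5].

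These estimates do not imply that $\hat\sigma$ is continuous. The closest work on this question is that of Lledos [12], for a constant source. He proves the continuity of the flux for a class of degenerate equations in dimension two. In any dimension, he proves the continuity of the distance from the gradient to the degeneracy set. Related continuity results are in [17] and [6] for very degenerate equations, and in [1] for planar Hencky plasticity. We know of no published Hölder estimate for $\hat\sigma$ across the set $\{|\hat\sigma|=\hat\mu\}$.

Our main result is that, for every $N\ge2$ and $\eta\in(0,1)$,

$$\Omega\in C^{1,\eta},\quad f=\operatorname{div}g,\quad g\in C^{0,\eta}(\overline\Omega)^N\ \Longrightarrow\ \hat\sigma\in C^{0,\gamma}(\overline\Omega)^N,\tag{1.4}$$

where $\gamma/\eta>0$ depends only on $N$ and $\beta/\alpha$. The assumptions of (1.2) imply those of (1.4) for a suitable $\eta$. In particular, the direction of lamination is Hölder continuous. The exponent comes from a compactness argument and is not explicit. In the opposite direction, for $N=2$ and $f=1$, we show that $\gamma>1/2$ can fail and that $H^1$ cannot be replaced in (1.3) by any $W^{1,p}$ with $p>2$.

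Section 3 reduces (1.4) to the case $f=0$, whose proof has two parts. First, a flux which is close in mean to a constant has power decay of its oscillation (section 5). Near the threshold, this comes from combining two facts: the positive and negative parts of $|\sigma|^2-\mu^2$ are almost subharmonic in $\mathbb R^N$, and a function of the density is almost harmonic on each level set of the state. Second, the flux is close to a constant at some scale (section 6). For this we use a monotonicity formula to find a flat level set in a blow-down limit, and we then show that one such level set forces the flux to be constant. The examples are in section 7, and the eigenvalue problem is in section 8.

The idea of differentiating the density along level sets is taken from [3]. We also use the identity for $\operatorname{tr}((\nabla\sigma)^2)$ familiar from Sobolev estimates for the stress (see [10]). We adapt the monotonicity formula of minimal surface theory [18], Nirenberg's ellipsoid argument [16], Moser's logarithmic estimate [14], and an alternative used by DiBenedetto [7].

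## 2. Preliminary results for the relaxed problem.

We fix a bounded open set $\Omega\subset\mathbb R^N$, $N\ge2$, a number $\kappa\in(0,|\Omega|)$ and $f\in H^{-1}(\Omega)$, and we put $\Lambda=1+c=\beta/\alpha$. Unless otherwise stated, constants depend only on $N$ and $\Lambda$. We write $x=(x',x_N)$ and denote by $B_r$ and $B'_r$ the balls centered at the origin of $\mathbb R^N$ and $\mathbb R^{N-1}$. The mean of $\phi$ on $B_r$ is $(\phi)_r$.

The following result is known; see [15] and [3, Theorems 2.1 and 2.2].

**THEOREM 2.1.** *Problem (1.1) has a solution, and $\hat\sigma$ does not depend on the solution. Let $\hat\mu$ be the least $\mu\ge0$ such that $|\{|\hat\sigma|>\mu\}|\le\kappa$. Then every solution satisfies $\hat\theta=1$ a.e. in $\{|\hat\sigma|>\hat\mu\}$ and $\hat\theta=0$ a.e. in $\{|\hat\sigma|<\hat\mu\}$.*

It follows that $\kappa\hat\mu^2\le\|\hat\sigma\|_{L^2}^2$ and that $\hat\sigma=A_{\hat\mu}(\nabla u_{\hat\theta})$, where

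$$A_\mu(\xi)=\begin{cases}\xi&\text{if }|\xi|\le\mu,\\ \mu\,\xi/|\xi|&\text{if }\mu<|\xi|<\Lambda\mu,\\ \xi/\Lambda&\text{if }|\xi|\ge\Lambda\mu.\end{cases}\tag{2.1}$$

This map is the gradient of a convex function $F_\mu$ with $|\xi|^2/\Lambda\le2F_\mu(\xi)\le|\xi|^2$. Its Jacobian matrix is symmetric, with eigenvalues in $[0,1]$, and therefore

$$|A_\mu(\xi)-A_\mu(\tilde\xi)|^2\le(A_\mu(\xi)-A_\mu(\tilde\xi))\cdot(\xi-\tilde\xi).\tag{2.2}$$

We call $u\in H^1_{loc}$ a *$\mu$-solution* if its flux $\sigma=A_\mu(\nabla u)$ is divergence free. We write $s=|\sigma|$. The relation $\sigma=A_\mu(\nabla u)$ is equivalent to

$$\nabla u=\lambda\sigma,\qquad1\le\lambda\le\Lambda,\qquad\lambda=1\text{ in }\{s<\mu\},\qquad\lambda=\Lambda\text{ in }\{s>\mu\}.\tag{2.3}$$

## 3. Hölder continuity of the flux for the compliance problem.

**THEOREM 3.1.** *There exists $\gamma_0\in(0,1/2]$, depending only on $N$ and $\Lambda$, with the following property. Let $\eta\in(0,1)$ and $\gamma=\gamma_0\eta/(N+2)$. Let $U\subset\mathbb R^N$ be open, and assume that:*

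- *near each point of $U\cap\partial\Omega$, the set $\Omega$ is, after a rotation, the epigraph of a $C^{1,\eta}$ function;*
- *$f=\operatorname{div}g$ in $U\cap\Omega$, with $g\in C^{0,\eta}(\overline{U\cap\Omega})^N$.*

*Then, for every open set $O\Subset U$,*

$$\|\hat\sigma\|_{C^{0,\gamma}(\overline{O\cap\Omega})^N}\le C\big(\|g\|_{C^{0,\eta}(\overline{U\cap\Omega})^N}+\|f\|_{H^{-1}(\Omega)}\big),\tag{3.1}$$

*where $C$ depends on $N,\Lambda,\eta,\kappa,\Omega,U$ and $O$.*

**COROLLARY 3.2.** *Let $\Omega$ be of class $C^{1,\eta}$.*

- *The flux $\hat\sigma$ is Hölder continuous in $\overline\Omega$ if and only if $f$ is the divergence of a field which is Hölder continuous in $\overline\Omega$.*
- *If $f\in L^p(\Omega)$, $N<p<\infty$, then $\|\hat\sigma\|_{C^{0,\gamma}(\overline\Omega)^N}\le C\|f\|_{L^p(\Omega)}$, with $\gamma=\gamma_0\min\{\eta,1-N/p\}/(N+2)$ and $C$ independent of $f$.*
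- *For such sources, near every point of $\Omega$ where $\hat\sigma\ne0$, all level sets of an optimal state are hypersurfaces with Hölder continuous normal $\hat\sigma/|\hat\sigma|$.*

*Remark* 1. Taking $U=\Omega$ gives interior regularity in an arbitrary bounded open set. Continuity cannot be expected of $\hat\theta$ or $\nabla u_{\hat\theta}$. Both jump across a sphere when $\Omega$ is a ball and $f=1$.

Theorem 3.1 follows from the next result, which is proved in sections 4–6.

**THEOREM 3.3.** *There exist $\gamma_0\in(0,1/2]$ and $C$ such that, for every $\mu\ge0$ and every $\mu$-solution in $B_R$,*

$$|\sigma(x)-\sigma(y)|\le C\Big(\frac{|x-y|}R\Big)^{\gamma_0}\Big(\mu+(|\sigma|^2)_R^{1/2}\Big)\qquad\forall\,x,y\in B_{R/2}.\tag{3.2}$$

*In particular, a $\mu$-solution in $\mathbb R^N$ with bounded flux has constant flux.*

*Proof of Theorem* 3.1. Here constants may depend on the quantities listed in the statement. Let $u$ be an optimal state and $A=A_{\hat\mu}$. By homogeneity, we assume that the sum of the two norms on the right of (3.1) is one. Then $\|u\|_{H^1_0(\Omega)}+\hat\mu\le C$. We fix $O\Subset O'\Subset O''\Subset U$.

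*Step* 1. As in [3], we write the equation as

$$-\Delta u=\operatorname{div}\big(\Lambda g+\Lambda\hat\sigma-\nabla u\big)\ \text{ in }U\cap\Omega,\qquad|\Lambda\hat\sigma-\nabla u|\le\Lambda\hat\mu.$$

The right-hand side is the divergence of a bounded field. The local $W^{1,p}$ estimates for the Dirichlet problem near a $C^1$ boundary (see [13, Chapter 5]) thus bound $\nabla u$ in $L^p(O''\cap\Omega)^N$ for every $p<\infty$. Hence, for every $\varepsilon>0$ and every ball $B_R(x_0)\subset O''$,

$$\int_{B_R(x_0)\cap\Omega}|\nabla u|^2dx\le C_\varepsilon R^{N-\varepsilon}.\tag{3.3}$$

*Step* 2. Let $x_0\in\partial\Omega$ be close to $O'$, and let $R$ be small. We choose coordinates such that $x_0=0$ and, locally, $\Omega=\{x_N>\varphi(x')\}$ with $|\nabla\varphi(x')|\le C|x'|^\eta$. Put $\Psi(y)=(y',y_N+\varphi(y'))$, $\tilde u=u\circ\Psi$ and $G=B_R\cap\{y_N>0\}$. The field $(\nabla\Psi)^{-1}(\hat\sigma+g-g(0))\circ\Psi$ is divergence free. Since $A$ is 1-Lipschitz, this gives

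$$\operatorname{div}(A(\nabla\tilde u)+H)=0,\qquad|H|+|A(\nabla\tilde u)-\hat\sigma\circ\Psi|\le CR^\eta(1+|\nabla\tilde u|)\quad\text{in }G.$$

Let $v$ minimize $\int_GF_{\hat\mu}(\nabla v)\,dy$ in $\tilde u+H^1_0(G)$. Then $\int_G|\nabla v|^2\le\Lambda\int_G|\nabla\tilde u|^2$. Testing both equations with $\tilde u-v$ and using (2.2) and (3.3), we obtain

$$\int_G|\hat\sigma\circ\Psi-A(\nabla v)|^2dy\le C_\varepsilon R^{N+\eta-\varepsilon}.\tag{3.4}$$

The function $v$ vanishes on $\{y_N=0\}$, and $A$ commutes with reflections. Therefore the odd extension of $v$ is a $\hat\mu$-solution in $B_R$, and (3.2) applies to it. For a ball $G=B_R(x_0)\subset\Omega\cap O''$, the same comparison works with $\Psi$ equal to the identity and without reflection.

*Step* 3. Let $x\in\overline{O'\cap\Omega}$, $R$ small and $r\le R/2$. If $B_R(x)\subset\Omega$, we use Step 2 in this ball. Otherwise we use it at a nearest boundary point, with radius $8R$. In both cases, (3.2)–(3.4) give

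$$\inf_{\xi\in\mathbb R^N}r^{-N}\int_{B_r(x)\cap\Omega}|\hat\sigma-\xi|^2\le C_\varepsilon R^{-\varepsilon}\Big(\Big(\frac rR\Big)^{2\gamma_0}+\Big(\frac Rr\Big)^NR^\eta\Big).$$

We choose $R$ such that $(r/R)^{N+2\gamma_0}=R^\eta$. The right-hand side is then at most $C_\varepsilon r^{2\gamma_0\eta/(N+2\gamma_0+\eta)-\varepsilon}$. Since $2\gamma_0+\eta<2$, this is at most $Cr^{2\gamma}$ for small $\varepsilon$. Campanato's characterization of Hölder spaces yields (3.1). ∎

*Proof of Corollary* 3.2. The first assertion follows from Theorem 3.1 and $f=-\operatorname{div}\hat\sigma$. For the second, we take as $g$ the gradient of the Newtonian potential of $f\chi_\Omega$, which lies in $W^{1,p}_{loc}\subset C^{0,1-N/p}_{loc}$.

For the third, assume $\hat\sigma_N>0$ at the point. Then $\partial_Nu$ has a positive lower bound nearby, so the level sets are graphs $x_N=X(x',t)$ with $X$ Lipschitz. The equality $\nabla_{x'}X=-(\hat\sigma'/\hat\sigma_N)(x',X)$ holds a.e. Its right-hand side is continuous, so it holds everywhere. ∎

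## 4. Some properties of the homogeneous equation.

**LEMMA 4.1.** *Let $u$ be a $\mu$-solution with $\mu>0$.*

- *The flux is in $H^1_{loc}$. For every unit vector $e$, every nondecreasing $\chi\in C^1(\mathbb R)$ with bounded derivative, and every compactly supported Lipschitz function $\zeta\ge0$,*
$$\int\zeta\,\chi'(\partial_eu)|\partial_e\sigma|^2dx\le-\int\chi(\partial_eu)\,\partial_e\sigma\cdot\nabla\zeta\,dx.\tag{4.1}$$
*In particular,*
$$\int_{B_r}|\nabla\sigma|^2dx\le\frac C{r^2}\int_{B_{2r}}|\nabla u-\xi|^2dx\qquad\forall\,\xi\in\mathbb R^N.\tag{4.2}$$
- *The matrix $\nabla\sigma$ is symmetric a.e. in $\{s\ne\mu\}$.*
- *The function $(s-\mu)^+$ is subharmonic. In particular, $s\le\mu+2^N(s)_{2r}$ a.e. in $B_r$.*

*Proof.* Let $w_h$ and $\sigma_h$ be the difference quotients of $u$ and $\sigma$ in the direction $e$. Then $\operatorname{div}\sigma_h=0$, and $|\sigma_h|^2\le\sigma_h\cdot\nabla w_h$ by (2.2). Testing with $\zeta\chi(w_h)$ gives (4.1) for the quotients. Taking $\chi(t)=t-\xi\cdot e$ and $\zeta$ a squared cutoff, we get $\sigma\in H^1_{loc}$ and (4.2). Both quotients then converge strongly in $L^2_{loc}$, and (4.1) follows.

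Let $\xi\in\mathbb R^N$ with $d=\big||\xi|-\mu\big|>0$. Put $\lambda_\xi=1$ if $|\xi|<\mu$ and $\lambda_\xi=\Lambda$ otherwise. Since $\lambda=\lambda_\xi$ where $|\sigma-\xi|<d$, we have

$$|\nabla u-\lambda_\xi\sigma|\le\Lambda\Big(\frac1d+\frac{|\xi|}{d^2}\Big)|\sigma-\xi|^2.\tag{4.3}$$

For a.e. $x_0$, the fields $(\sigma(x_0+ry)-\sigma(x_0))/r$ converge to $\nabla\sigma(x_0)y$ in $L^2(B_1)^N$ as $r\to0$ [8, section 6.1]. If $\xi=\sigma(x_0)$ satisfies $|\xi|\ne\mu$, then (4.3) shows that the gradient fields $(\nabla u(x_0+ry)-\lambda_\xi\xi)/r$ converge in $L^1$ to $\lambda_\xi\nabla\sigma(x_0)y$. Thus $\nabla\sigma(x_0)$ is symmetric.

Finally, let $\chi$ increase to the characteristic function of $(\Lambda\mu,\infty)$ in (4.1). We have $\{\partial_eu>\Lambda\mu\}=\{\sigma\cdot e>\mu\}$, and $\partial_e\sigma=\nabla(\sigma\cdot e)$ on this set. Hence $(\sigma\cdot e-\mu)^+$ is subharmonic. We conclude by taking the supremum over a countable dense set of directions. ∎

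We call $u$ a *normalized solution* if $\mu=1$ and $s\le4$. This class is invariant under translations, rotations and the scalings $u(rx)/r$. It is also compact. Indeed, by (4.2), any sequence has a subsequence along which $u_n-u_n(0)$ converges locally uniformly, $\sigma_n$ converges weakly in $H^1_{loc}$ and strongly in $L^2_{loc}$, and $\lambda_n$ converges weakly-$*$. These convergences preserve (2.3).

In the rest of this section $u$ is normalized. We set

$$q=\frac{s^2-1}2,\qquad\psi=1-\frac1\lambda,\qquad Y=(\nabla\sigma)\sigma-\nabla q,\qquad W=\operatorname{tr}\big((\nabla\sigma)^2\big).$$

Observe that $Y\cdot\nabla u=0$, that $Y=0$ a.e. in $\{s\ne1\}$, and that $\nabla q=0$ a.e. in $\{s=1\}$.

To differentiate along level sets, we use the divergence-free vector fields

$$T_{ij}=\partial_ju\,\partial_i-\partial_iu\,\partial_j,\qquad T\phi=(T_{ij}\phi)_{i,j}.$$

They annihilate functions of $u$. Let $\mathcal T$ be the set of functions $\phi$ which, on each relatively compact open set, are a.e. limits of uniformly bounded Lipschitz functions $\phi_n$ such that $T\phi_n$ converges in $L^2$. The limit of $T_{ij}\phi_n$ is the distribution $\partial_i(\phi\,\partial_ju)-\partial_j(\phi\,\partial_iu)$, which we denote by $T_{ij}\phi$. The set $\mathcal T$ contains $H^1_{loc}\cap L^\infty_{loc}$. A $C^1$ function of finitely many elements of $\mathcal T$ belongs to $\mathcal T$, and the chain rule holds. Moreover, $\int T_{ij}\phi\,dx=0$ if $\phi$ has compact support.

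**LEMMA 4.2.** *The functions $\partial_lu$ and $\psi$ belong to $\mathcal T$, and*

$$|T\partial_lu|\le C|\partial_l\sigma|,\tag{4.4}$$

$$T_{ij}\psi=\partial_j\sigma_i-\partial_i\sigma_j=Y_i\sigma_j-Y_j\sigma_i.\tag{4.5}$$

*Locally, there are Lipschitz functions $\psi_n$ with values in $[-1/2,2]$ such that*

$$\psi_n\to\psi\ \text{ a.e.},\qquad Y\cdot\nabla\psi_n\to|Y|^2/\lambda\ \text{ in }L^1.\tag{4.6}$$

*Proof.* The difference quotients in the direction $e_l$ satisfy

$$T_{ij}w_h=\lambda\,\lambda(\cdot+he_l)(\sigma_j\sigma_{h,i}-\sigma_i\sigma_{h,j})\to\lambda^2(\sigma_j\partial_l\sigma_i-\sigma_i\partial_l\sigma_j)\quad\text{in }L^2_{loc}.$$

This proves the assertions on $\partial_lu$. Since $\lambda=\nabla u\cdot\sigma-2\Lambda q^++2q^-$, both $\lambda$ and $\psi$ are in $\mathcal T$.

The first equality in (4.5) follows from $\psi\nabla u=\nabla u-\sigma$. The identity $\sigma_lT_{ij}\phi+\sigma_iT_{jl}\phi+\sigma_jT_{li}\phi=0$ holds for Lipschitz functions, hence in $\mathcal T$. Taking $\phi=\psi$, multiplying by $\sigma_l$ and summing in $l$ gives the second equality in $\{s=1\}$. Elsewhere both sides vanish.

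For (4.6), we take a sequence as in the definition of $\mathcal T$ and compose it with a $C^1$ function from $\mathbb R$ to $[-1/2,2]$ which is the identity near $[0,1]$. We then use $Y\cdot\nabla\psi_n=\lambda^{-1}\sum_{i,j}Y_i\sigma_jT_{ij}\psi_n$. ∎

**LEMMA 4.3.** *We have $W=|\nabla\sigma|^2-|Y|^2\ge0$. In the sense of distributions, for every $\xi\in\mathbb R^N$,*

$$W=\Delta q+\operatorname{div}Y=\sum_{i,j}\partial_i\partial_j\big((\sigma_i-\xi_i)(\sigma_j-\xi_j)\big),\tag{4.7}$$

$$\Delta q^+\ge0,\qquad\Delta q^-\ge-W\chi_{\{s<1\}}.\tag{4.8}$$

*Proof.* By (4.5),
$$W=|\nabla\sigma|^2-\tfrac12\sum_{i,j}(\partial_j\sigma_i-\partial_i\sigma_j)^2=|\nabla\sigma|^2-|Y|^2.$$
This is nonnegative because $Y=(\nabla\sigma)\sigma\,\chi_{\{s=1\}}$. The identities (4.7) hold for smooth divergence-free fields, and thus for $\sigma$ by mollification.

To get (4.8), we test $\operatorname{div}(\nabla q+Y)=W$ with $\zeta\min\{q^\pm/\varepsilon,1\}$, where $\zeta\ge0$. The terms containing $Y$ vanish, and the term containing $|\nabla q|^2$ has the required sign. We then let $\varepsilon\to0$. ∎

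We finish with some facts on the level sets $\Sigma_t=\{u=t\}$. Let $k\in C_c(\mathbb R)$, and let $\phi\in W^{1,1}$ have compact support. Testing $\operatorname{div}\sigma=0$ with $\phi\int_{-\infty}^uk$ gives

$$\Big|\int k(u)\,\phi\,\lambda s^2dx\Big|\le4\|k\|_{L^1}\|\nabla\phi\|_{L^1}.\tag{4.9}$$

By the coarea formula, $\mathcal H^{N-1}(\Sigma_t\cap\{s=1\}\cap B_r)\le Cr^{N-1}$ for a.e. $t$, provided $u$ is defined in $B_{2r}$.

Let $G$ be a relatively compact open set and $\phi$ a bounded function. We define

$$\hat\phi(x',t)=\sum_{(x',x_N)\in G\cap\Sigma_t}\phi\,\operatorname{sgn}(\partial_Nu).$$

The area formula [8, section 3.3] for the map $x\mapsto(x',u(x))$ shows that the sum is finite for a.e. $(x',t)$, and that

$$\iint\hat\phi\,\zeta\,dx'dt=\int_G\phi\,\zeta(x',u)\,\partial_Nu\,dx.\tag{4.10}$$

Suppose that $\phi\in\mathcal T$, that $\zeta$ is smooth, and that $\phi\,\zeta(x',u)$ vanishes near $\partial G$. For $j<N$ we have $T_{jN}[\zeta(x',u)]=\partial_Nu\,(\partial_j\zeta)(x',u)$, and therefore

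$$\iint\hat\phi\,\partial_j\zeta\,dx'dt=-\int_G\zeta(x',u)\,T_{jN}\phi\,dx.\tag{4.11}$$

If this applies to all $\zeta\in C_c^\infty(V\times I)$, with $V\subset\mathbb R^{N-1}$ open and $I$ an interval, then the coarea formula bounds the total variation of $\hat\phi(\cdot,t)$:

$$|\nabla_{x'}\hat\phi(\cdot,t)|(V)\le C\int_{G\cap\Sigma_t}\frac{|T\phi|}{|\nabla u|}\,d\mathcal H^{N-1}\qquad\text{for a.e. }t\in I.\tag{4.12}$$

## 5. A decay estimate for almost constant fluxes.

We measure oscillations by

$$E(r)=\big(|\sigma-(\sigma)_r|^2\big)_r,\qquad D(r)=r^2\big(|\nabla\sigma|^2\big)_r,\qquad S(r)=\big(|q-(q)_r|\big)_r.$$

For a normalized solution in $B_2$ and $r\le1$, Poincaré's inequality, the bound $s\le4$ and (4.2) give

$$E(r)\le CD(r),\qquad S(r)\le C\sqrt{E(r)},\qquad D(r)\le C.\tag{5.1}$$

**PROPOSITION 5.1.** *There exist $\varepsilon_0,\gamma_1,C>0$ such that every normalized solution in $B_2$ with $E(1)\le\varepsilon_0$ satisfies $E(r)\le Cr^{2\gamma_1}$ for $0<r\le1$.*

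The proof uses four lemmas. The first treats fluxes which are far from the threshold.

**LEMMA 5.2.** *There exist $\varepsilon,C>0$ with the following property. If $0<\mu\le1$ and $u$ is a $\mu$-solution in $B_1$ with $s\le4$, $\big||(\sigma)_1|-\mu\big|\ge1/2$ and $E(1)\le\varepsilon$, then $E(r)\le CrE(1)$ for $r\le1$.*

*Proof.* It suffices to find $\tau\in(0,1/2)$ such that $E(\tau)\le\tau E(1)$ whenever $\big||(\sigma)_1|-\mu\big|\ge1/4$ and $E(1)$ is small. This can be iterated, because the means then move by at most $C\sqrt{E(1)}$ in total.

Consider a sequence of such solutions with $0<E_n(1)\to0$, and put $X_n=(\sigma_n-(\sigma_n)_1)/\sqrt{E_n(1)}$. By (4.2) and (4.3), $X_n$ is bounded in $H^1(B_{1/2})^N$ and its curl tends to zero in distributions. It is also divergence free. A subsequence therefore converges in $L^2(B_{1/2})^N$ to a harmonic field with a universal $L^2$ bound. Thus $\limsup E_n(\tau)/E_n(1)\le C\tau^2$, and we choose $\tau$ with $C\tau<1$. ∎

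Near the threshold, we work under the assumption

$$u\text{ is normalized in }B_2,\qquad|(\sigma)_1|\ge1/4,\qquad E(1)\le\varepsilon_1.\tag{5.2}$$

We write $E,D,S$ for the values at $r=1$, and we put $P=\sqrt{ED}$ and $r_*=1/(40\Lambda)$. Note that $E\le CP$.

**LEMMA 5.3.** *There exists $\varepsilon_1>0$ such that (5.2) implies*

$$\int_{B_{7/8}}W\,dx\le CE,\qquad\|q-(q)_1\|_{W^{1,1}(B_{2/3})}\le C(S+P),\tag{5.3}$$

$$D(\tau)\le C\tau D+C\tau^{-N}(S+P)\qquad\forall\,\tau\in(0,r_*/2].\tag{5.4}$$

*If, in addition, $(q)_1\ne0$ and $\delta=(S+P)/|(q)_1|\le\varepsilon_1$, then*

$$\Big|\int q\,\Delta\zeta\,dx\Big|\le C\|\zeta\|_{C^2}\big(P+\delta^{1/N}S\big)\qquad\forall\,\zeta\in C_c^\infty(B_{r_*}).\tag{5.5}$$

*Proof.* We may assume that $u(0)=0$ and that $(\sigma)_1$ is a positive multiple of $e_N$.

*Step* 1. The first inequality in (5.3) follows by testing (4.7) with a cutoff, for $\xi=(\sigma)_1$. By (4.8), $\Delta q^\pm+W$ are nonnegative measures. We test them with a cutoff and use $|q^\pm-((q)_1)^\pm|\le|q-(q)_1|$. Together with (4.7), this gives

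$$|\Delta q|(B_{3/4})+|\operatorname{div}Y|(B_{3/4})\le C(S+E).\tag{5.6}$$

The interior $W^{1,1}$ estimate for the Laplacian with measure data completes (5.3). Since $|\sigma-e_N|\le2|\sigma-(\sigma)_1|$ in $\{s=1\}$, we also have

$$\int_{B_1}|Y||\sigma-e_N|\,dx\le CP.\tag{5.7}$$

*Step* 2. We show that the level sets are graphs, up to an error of size $E$. Take $G=B'_{1/4}\times(-1/2,1/2)$ and $I=(-1/10,1/10)$. If $E=0$, then $u$ depends only on $x_N$ in $B_1$, and $\partial_Nu\ge1/4$. By compactness, for small $\varepsilon_1$ we have $\pm u>1/10$ on the faces $\{x_N=\pm1/2\}$ of $\overline G$. Consequently, (4.11) holds for all $\zeta\in C_c^\infty(B'_{1/4}\times I)$, and $\hat1=1$ a.e. in $B'_{1/4}\times I$. Moreover, $B_{r_*}\subset G\cap\{u\in I\}$.

Let $m(x',t)\ge1$ be the number of terms in the sum defining $\hat1$. The set $B_1\cap\{\sigma_N<1/8\}$ has measure at most $CE$, and $\partial_Nu\ge1/8$ in the rest of $B_1$. The area formula gives

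$$\iint_{B'_{1/4}\times I}(m-1)\,dx'dt=2\int_{G\cap\{u\in I\}}(\partial_Nu)^-dx\le CE.$$

Where $m\ne1$, we have $m\le2(m-1)$. Hence, for every Borel function $k:I\to[0,1]$, every $r\le r_*$ and $l=1,2$, the area formula also gives

$$\int_{B_r}|\psi-k(u)|^ldx\le CE+8\iint_{(B'_r\times I)\cap\{m=1\}}|\hat\psi-k(t)|^ldx'dt.\tag{5.8}$$

*Step* 3. We show that $\hat\psi(\cdot,t)$ is almost harmonic. For $\zeta\in C_c^\infty(B'_{1/4})$ and $k\in C_c^\infty(I)$, formulas (4.11) and (4.5) yield

$$\iint k\,\hat\psi\,\Delta_{x'}\zeta\,dx'dt=-\sum_{j<N}\int_Gk(u)\,\partial_j\zeta\,(Y_j\sigma_N-Y_N\sigma_j)\,dx.$$

The last factor differs from $Y_j$ by at most $2|Y||\sigma-e_N|$. Also, $k(u)Y\cdot\nabla\zeta=Y\cdot\nabla(k(u)\zeta)$. The absolute value of the right-hand side is therefore at most $C\|\nabla\zeta\|_\infty\int|k|\,d\pi$, where $\pi$ is the image under $u$ of the measure $|\operatorname{div}Y|+|Y||\sigma-e_N|\,dx$ on $G$.

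Let $\omega(t)$ be the density of the absolutely continuous part of $\pi$, plus $\int_{B'_{1/4}}(m-1)\,dx'$. By Steps 1 and 2, $\int_I\omega\,dt\le C(S+P)$. Differentiating measures in $t$, for a countable dense set of functions $\zeta$, we get for a.e. $t\in I$

$$\Big|\int\hat\psi(\cdot,t)\,\Delta_{x'}\zeta\,dx'\Big|\le C\omega(t)\|\nabla\zeta\|_\infty\qquad\forall\,\zeta\in C_c^\infty(B'_{1/4}).$$

By the Hahn–Banach theorem, $\Delta_{x'}\hat\psi(\cdot,t)$ is the divergence of a vector measure of mass at most $C\omega(t)$. We convolve this measure with the gradient of the fundamental solution in $\mathbb R^{N-1}$, which belongs to $L^{N/(N-1)}_{loc}$. This gives, in $B'_{1/4}$,

$$\hat\psi(\cdot,t)=h_t+\rho_t,\qquad\Delta_{x'}h_t=0,\qquad\|\rho_t\|_{L^{N/(N-1)}}\le C\omega(t).\tag{5.9}$$

*Step* 4. We prove (5.4). Let $v(t)$ be the total variation of $\hat\psi(\cdot,t)$ in $B'_{1/4}$. By (4.12), the Cauchy–Schwarz inequality and the area bound following (4.9),

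$$\int_Iv(t)^2dt\le C\int_I\int_{G\cap\Sigma_t}|Y|^2d\mathcal H^{N-1}dt\le CD.$$

Poincaré's inequality and (5.9) give $|\nabla h_t|\le C(v(t)+\omega(t))$ in $B'_{1/8}$. Let $k(t)$ be the mean of $\hat\psi(\cdot,t)$ on $B'_{2\tau}$, truncated to $[0,1]$, and let $\bar\rho_t$ be the mean of $\rho_t$ there. At the points of $B'_{2\tau}$ where $m=1$ we have $\hat\psi\in[0,1]$, and so

$$|\hat\psi-k|^2\le\min\big\{1,C\tau v+C\omega+|\rho_t-\bar\rho_t|\big\}^2\le C\big(\tau^2v^2+\omega+|\rho_t-\bar\rho_t|\big).$$

By (5.8),

$$\int_{B_{2\tau}}|\psi-k(u)|^2dx\le C\tau^{N+1}D+C(S+P).$$

Now we test the measure $\operatorname{div}Y$ with $\zeta^2(\psi_n-k_j(u))$. Here $\zeta$ is a cutoff between $B_\tau$ and $B_{2\tau}$, and the $k_j$ are smooth functions with values in $[0,1]$ which converge a.e. to $k$. By the coarea formula, $k_j(u)\to k(u)$ a.e. in $\{s=1\}$. Using $Y\cdot\nabla u=0$, (4.6), (5.6) and Young's inequality, we obtain

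$$\int_{B_\tau}|Y|^2dx\le C(S+E)+\frac C{\tau^2}\int_{B_{2\tau}}|\psi-k(u)|^2dx.$$

Since $|\nabla\sigma|^2=W+|Y|^2$, the last two estimates and (5.3) give (5.4).

*Step* 5. We prove (5.5). Put $\psi_*=0$ if $(q)_1<0$, and $\psi_*=1-1/\Lambda$ otherwise. We apply the embedding $W^{1,1}\subset L^\infty$ on the vertical segments of $G$. By (5.3), outside a set $Z\subset B'_{1/4}$ of measure at most $C\delta$, the function $q(x',\cdot)$ has the strict sign of $(q)_1$. Hence $\psi(x',\cdot)=\psi_*$ for such $x'$.

Let $\phi=|\psi-\psi_*|$. Then $\hat\phi=\pm(\hat\psi-\psi_*)$, with a fixed sign. So $\hat\phi(\cdot,t)$ has a decomposition as in (5.9), which we again denote by $h_t+\rho_t$. Moreover, $\hat\phi\ge-(m-1)$, and $\hat\phi=0$ a.e. for $x'\notin Z$.

The first of these two properties gives $\|h_t^-\|_{L^1}\le C\omega(t)$, and hence $h_t\ge-C\omega(t)$ in $B'_{1/5}$. By the second, if $\varepsilon_1$ is small, then $h_t=-\rho_t$ on at least half of $B'_{1/8}$. Hence $\inf_{B'_{1/8}}h_t\le C\omega(t)$. Harnack's inequality now gives $|h_t|\le C\omega(t)$ in $B'_{1/8}$. By Hölder's inequality on $Z$,
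$$\|\hat\phi(\cdot,t)\|_{L^1(B'_{1/8})}\le C\delta^{1/N}\omega(t).$$
From (5.8) we deduce

$$\int_{B_{r_*}}|\psi-\psi_*|\,dx\le C\big(P+\delta^{1/N}S\big).\tag{5.10}$$

Let $\zeta\in C_c^\infty(B_{r_*})$. By (4.5), (5.7) and $Y_N=Y\cdot(e_N-\sigma)$, the integral $\int Y\cdot\nabla\zeta\,dx$ differs by at most $CP\|\nabla\zeta\|_\infty$ from

$$\sum_{j<N}\int T_{jN}\psi\,\partial_j\zeta\,dx=-\sum_{j<N}\int(\psi-\psi_*)\,T_{jN}\partial_j\zeta\,dx.$$

Thus (5.5) follows from (5.10), (5.3) and $\Delta q=W-\operatorname{div}Y$. ∎

**LEMMA 5.4.** *For every $\tau_1\in(0,r_*/2]$, there exist $\tau_0\in(0,\tau_1)$ and $K>0$ such that, under (5.2), some $\tau\in[\tau_0,\tau_1]$ satisfies $S(\tau)\le S/4+KP$.*

*Proof.* Otherwise there are solutions satisfying (5.2) and

$$S_n(\tau)>S_n/4+nP_n\qquad\forall\,\tau\in[1/n,\tau_1].$$

Since $S_n(\tau_1)\le2\tau_1^{-N}S_n$, we have $S_n>0$ and $P_n/S_n\to0$. By (5.3), a subsequence of $(q_n-(q_n)_1)/S_n$ converges in $L^1(B_{2/3})$ to a function $Q$, and

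$$\big(|Q-(Q)_\tau|\big)_\tau\ge1/4\qquad\forall\,\tau\in(0,\tau_1].\tag{5.11}$$

We may assume that $(q_n)_1/S_n\to a\in[-\infty,\infty]$. If $a$ is infinite, then $\delta_n\to0$, and (5.5) shows that $Q$ is harmonic near the origin. If $a$ is finite, then (4.8) and (5.3) show that both $(Q+a)^+$ and $(Q+a)^-$ are subharmonic. Every point is a Lebesgue point of a nonnegative subharmonic function, by upper semicontinuity and the mean value inequality. In both cases the origin is a Lebesgue point of $Q$, which contradicts (5.11). ∎

**LEMMA 5.5.** *There exists $C_0$ with the following property. For every $r_1\in(0,1)$ there is $\varepsilon>0$ such that every normalized solution in $B_2$ with $|(\sigma)_1|\ge1/2$ and $D+S\le\varepsilon$ satisfies*

$$E(r)\le C_0\,r\,(D+S)\qquad\forall\,r\in[r_1,1].$$

*Proof.* Consider a sequence with $0<d_n=D_n+S_n\to0$ and $(\sigma_n)_1=a_ne_N$, $a_n\ge1/2$. Along a subsequence, $X_n=(\sigma_n-a_ne_N)/\sqrt{d_n}$ converges weakly in $H^1(B_1)^N$ and strongly in $L^2$ to a divergence-free field $X$ with $(|\nabla X|^2)_1\le1$. We have

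$$q_n-(q_n)_1=a_n\sqrt{d_n}\,X_{n,N}+\frac{d_n}2\big(|X_n|^2-(|X_n|^2)_1\big).$$

Since $S_n\le d_n$, this implies $X_N=0$. For $i,j<N$, (4.5) gives
$$|\partial_jX_{n,i}-\partial_iX_{n,j}|\le2|Y_n||X_n|\to0\quad\text{in }L^1.$$
Therefore $\Delta_{x'}X=0$, and $\nabla X(\cdot,x_N)$ is harmonic for a.e. $x_N$. It follows that

$$\int_{-1/4}^{1/4}\sup_{B'_{1/4}}|\nabla X(\cdot,x_N)|^2dx_N\le C.$$

Thus $\int_{B_r}|\nabla X|^2\le Cr^{N-1}$, and $(|X-(X)_r|^2)_r\le Cr$ for all $r\le1$. The lemma follows by contradiction, with $C_0=2C$. ∎

*Proof of Proposition* 5.1.

*Step* 1. Fix $\tau_1\le r_*/2$ such that $C\tau_1\le1/4$ in (5.4), and take $\tau_0$ and $K$ from Lemma 5.4. Define $\Phi(r)=D(r)+K_1S(r)$, where $K_1=1+4C\tau_0^{-N}$ with the same $C$. Under (5.2), Lemmas 5.3 and 5.4 provide $\tau\in[\tau_0,1/4]$ such that

$$\Phi(\tau)\le\frac D4+\frac{K_1S}2+C\sqrt{ED}\le\frac12\Phi(1)+C_1E(1).\tag{5.12}$$

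*Step* 2. Fix an integer $J$ with $(1+4C_0C_1)2^{-J}\le1/2$. Suppose that $|(\sigma)_1|\ge1/2$ and $\Phi(1)\le\varepsilon_2$. If $\varepsilon_2$ is small, then $u(rx)/r$ satisfies (5.2) for every $r\in[\tau_0^J,1]$, and Lemma 5.5 gives $E(r)\le C_0r\Phi(1)$ for these $r$. Applying (5.12) $J$ times, we find radii $r_i\in[\tau_0^i,4^{-i}]$ with

$$\Phi(r_{i+1})\le\tfrac12\Phi(r_i)+C_0C_14^{-i}\Phi(1).$$

Hence $\Phi(r_J)\le\Phi(1)/2$.

*Step* 3. Let $E(1)\le\varepsilon_0$. If $|(\sigma)_1|\le1/2$, then Lemma 5.2 applies. Otherwise, (5.1) and (5.4) allow us to fix first $R_0$ and then $\varepsilon_0$ such that $\Phi(R_0)\le\varepsilon_2$. As long as $|(\sigma)_{R_j}|\ge1/2$, Step 2 gives

$$R_{j+1}\in[\tau_0^JR_j,R_j/4],\qquad\Phi(R_{j+1})\le2^{-j-1}\varepsilon_2.$$

Recall that $E\le C\Phi$. If the process stops at some $j$, and $\varepsilon_2$ was chosen small enough, then Lemma 5.2 gives $E(r)\le C2^{-j}r/R_j$ for $r\le R_j$. Whether it stops or not, $E(r)\le Cr^{2\gamma_1}$, where $\gamma_1\in(0,1/2)$ is defined by $\tau_0^{2J\gamma_1}=1/2$. ∎

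## 6. A Liouville-type result and the proof of Theorem 3.3.

**PROPOSITION 6.1.** *Every normalized solution in $\mathbb R^N$ satisfies $\inf_{r>0}E(r)=0$.*

*Proof.* Suppose that $E(r)\ge\varepsilon>0$ for all $r$, and that $u(0)=0$. A *blow-down* of $u$ is a limit of $u_n(x)=u(R_nx)/R_n$ with $R_n\to\infty$. Every blow-down satisfies the same lower bound. We will find one with constant flux.

*Step* 1. The means on $B_R$ of a bounded subharmonic function in $\mathbb R^N$ tend to its supremum as $R\to\infty$. Thus, if $(s-1)^+\not\equiv0$, a blow-down has $s$ equal to a constant larger than one. It is then harmonic with bounded gradient, and its flux is constant. So we may assume $s\le1$. We may also assume $\psi\not\equiv0$, since otherwise $u$ itself is harmonic.

By (4.7) and (4.8), $\operatorname{div}Y\ge W\chi_{\{s=1\}}$. Testing with $\zeta(1+\psi_n)$ and using (4.6), we get

$$-\int(1+\psi)\,Y\cdot\nabla\zeta\,dx\ge\frac1{2\Lambda}\int_{\{s=1\}}\zeta\,|\nabla\sigma|^2dx\tag{6.1}$$

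for every compactly supported Lipschitz function $\zeta\ge0$.

*Step* 2. We derive a monotonicity formula. Let $\Psi=\psi+\psi^2/2$. Choose $k\in C_c^1(\mathbb R)$, $k\ge0$, with $\int k=1$, such that the measure
$$d\mathcal V=k(u)\,\lambda\Psi\,dx$$
is not zero. It is carried by $\{s=1\}$, and (4.9) gives

$$\mathcal V(B_R)\le C\int_{B_R\cap\{s=1\}}k(u)\,dx\le CR^{N-1}.\tag{6.2}$$

For $X\in C_c^1(\mathbb R^N)^N$, we expand $\sum_{i,j}\int T_{ij}\big(k(u)\Psi\sigma_jX_i\big)dx=0$. Since $\sum_jT_{ij}\sigma_j=\lambda\,\partial_iq$ vanishes a.e. in $\{s=1\}$, formula (4.5) yields

$$\int\big(\operatorname{div}X-(\nabla X)\sigma\cdot\sigma\big)d\mathcal V=-\int k(u)(1+\psi)\,Y\cdot X\,dx.$$

Put $\rho=(1-|x|^2/R^2)^+$ and $M(R)=R^{1-N}\int\rho^2d\mathcal V$. We take $X=\rho^2x=-\frac{R^2}6\nabla(\rho^3)$, for which

$$\operatorname{div}X-(\nabla X)\sigma\cdot\sigma=(N-1)\rho^2-\frac{4\rho}{R^2}\big(|x|^2-(x\cdot\sigma)^2\big)\quad\text{in }\{s=1\}.$$

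Using (6.1) with $\zeta=k(u)\rho^3$, and $Y\cdot\nabla u=0$, we obtain

$$R^NM'(R)\ge\frac{R^2}{12\Lambda}\int_{\{s=1\}}k(u)\rho^3|\nabla\sigma|^2dx+\frac4{R^2}\int\rho\,(x\cdot\sigma)^2d\mathcal V.$$

By (6.2), $M$ therefore increases to a finite positive limit. Integrating the last inequality over $(2R,4R)$ shows that, as $R\to\infty$,

$$R^{3-N}\int_{B_R\cap\{s=1\}}k(u)|\nabla\sigma|^2dx+R^{-1-N}\int_{B_R}(x\cdot\sigma)^2d\mathcal V\to0.\tag{6.3}$$

*Step* 3. We find a flat level set in a blow-down. Let $\mathcal V_n$ be the image of $R_n^{1-N}\mathcal V$ under $x\mapsto(x/R_n,\sigma(x))$. It is a measure in the variables $(x,\nu)\in\mathbb R^N\times\mathbb S^{N-1}$. Along a subsequence, $u_n\to u_\infty$ and $\mathcal V_n$ converges weakly-$*$ to a measure $\mathcal V_\infty$. This measure is not zero, because $\lim M>0$. By (6.3) and the compact support of $k$, its support lies in $\{u_\infty(x)=0,\ x\cdot\nu=0\}$.

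For a smooth compactly supported function $\zeta(x,\nu)$, we expand $\int T_{ij}\big(k(u)\Psi\,\zeta(x/R_n,\sigma)\big)dx=0$. With constants depending on $\zeta$, this gives

$$\Big|\int(\nu_j\partial_{x_i}\zeta-\nu_i\partial_{x_j}\zeta)\,d\mathcal V_n\Big|\le CR_n^{2-N}\int_{B_{CR_n}\cap\{s=1\}}k(u)|\nabla\sigma|\,dx.$$

The right-hand side tends to zero by (6.2), (6.3) and the Cauchy–Schwarz inequality. Hence $\mathcal V_\infty$ is invariant under $(x,\nu)\mapsto(x+B\nu,\nu)$ for every antisymmetric matrix $B$.

Next, let $\xi$ be a smooth vector field and $\zeta(x)\ge0$ a cutoff. We apply (4.9) to $u_n$, with $R_nk(R_n\cdot)$ in place of $k$, and get

$$\int\zeta\,|\nu-\xi(x)|^2d\mathcal V_n\le C_\zeta\|\sigma_n-\xi\|_{L^2}\|\sigma_n-\xi\|_{H^1},$$

the norms being taken on a ball containing the support of $\zeta$. We let $n\to\infty$, and then take smooth fields $\xi_l\to\sigma_\infty$ in $H^1_{loc}$. Along a subsequence, $\xi_l(x)\to\nu$ for $\mathcal V_\infty$-a.e. $(x,\nu)$.

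By invariance and Fubini's theorem, there is $(x_0,\nu_0)$ in the support of $\mathcal V_\infty$ such that $\xi_l(x_0+B\nu_0)\to\nu_0$ for a.e. $B$. The affine map $B\mapsto x_0+B\nu_0$ is onto the hyperplane $\nu_0^\perp$. So $u_\infty$ vanishes on this hyperplane, and the trace of $\sigma_\infty$ there is $\nu_0$. We rotate and rename $u_\infty$ as $u$. We now have a solution in $\mathbb R^N$ with

$$s\le1,\qquad u=0\ \text{ and }\ \sigma=e_N\ \text{ on }\{x_N=0\}.\tag{6.4}$$

It remains to show that (6.4) implies $\sigma\equiv e_N$.

*Step* 4. We prove that (6.4) implies

$$|x_N|\le|u(x)|\le\Lambda|x_N|.\tag{6.5}$$

The upper bound is clear. The class of solutions satisfying (6.4) is compact. It is invariant under scalings, horizontal translations and $u\mapsto-u(-\,\cdot)$. Let $a$ be the minimum of $u(e_N)$ over this class. Then every member satisfies $u\ge ax_N$ in $\{x_N>0\}$, and it suffices to prove $a\ge1$. In this step we take a member with $u(e_N)=a$, and we put $v=u-ax_N$.

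We claim that $v=0$ on $\{x_N=1\}$. Otherwise $v>0$ on some closed ball $\overline{B_r(y)}$, with $y_N=1$ and $r<1$. We increase $L\ge r$ until the ellipsoid $\{|x'-y'|^2/L^2+(x_N-1)^2/r^2\le1\}$ first contains a zero $z$ of $v$. This point lies on the boundary of the ellipsoid, and $z'\ne y'$. The function

$$\rho(x)=\frac{|x'-y'|^2}{L^2}+\frac{(x_N-1)^2}{r^2}+|x-z|^2-1$$

vanishes at $z$, and $v>0$ on $\{\rho\le0\}\setminus\{z\}$. Fix a ball $B\Subset\{x_N>0\}$ centered at $z$ on whose closure $\nabla_{x'}\rho\ne0$, and let
$$\underline u=ax_N+\delta(e^{-K\rho}-1).$$
For fixed $K$ and small $\delta>0$, we have $\underline u<u$ on $\partial B$, while $\underline u(z)=u(z)$. Moreover,

$$\operatorname{div}A_1(\nabla\underline u)=\delta e^{-K\rho}\big(K^2\mathcal M\nabla\rho\cdot\nabla\rho-K\,\mathcal M:\nabla^2\rho\big)\quad\text{a.e. in }B,$$

where $\mathcal M$ is the Jacobian matrix at $\nabla\underline u$ of the relevant expression in (2.1). For the first and third expressions, $\mathcal M\ge\Lambda^{-1}I$. For the second, this bound holds on the orthogonal complement of $\nabla\underline u$, and the direction of $\nabla\underline u$ tends to $\pm e_N$ as $\delta\to0$. So $\mathcal M\nabla\rho\cdot\nabla\rho\ge|\nabla_{x'}\rho|^2/(2\Lambda)$ for small $\delta$.

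Choosing first $K$ large and then $\delta$ small, we get $\operatorname{div}A_1(\nabla\underline u)>0$ in $B$. For small $\delta'>0$, the function $\phi=(\underline u+\delta'-u)^+$ is a nonzero element of $H^1_0(B)$. By (2.2),

$$0\le\int_B\big(A_1(\nabla\underline u)-\sigma\big)\cdot\nabla\phi\,dx=-\int_B\phi\operatorname{div}A_1(\nabla\underline u)\,dx<0.$$

This contradiction proves the claim.

By the claim, the mean of $\partial_Nu$ on $B'_R\times(0,1)$ is $a$. By (6.4) and the divergence theorem, the mean of $1-\sigma_N$ on this set is at most $C/R$. Since $\partial_Nu=\lambda\sigma_N\ge1-\Lambda(1-\sigma_N)$, letting $R\to\infty$ gives $a\ge1$.

*Step* 5. We return to an arbitrary solution satisfying (6.4). Put $w=\partial_1u$, and suppose that $b=\operatorname{ess\,sup}w>0$. From now on, constants may depend on $b$. We establish three inequalities.

Let $\phi\in\mathcal T$ vanish where $w\le b/2$, and let $\phi$ and $T\phi$ be square integrable on $\{|u|<R\}$. Then

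$$\int_{\{|u|<R\}}\phi^2dx\le CR^2\int_{\{|u|<R\}}|T\phi|^2dx.\tag{6.6}$$

Indeed, after a cutoff we may assume that $\phi=0$ for large $|x'|$. For $0\le k\in C_c^1(-R,R)$,
$$0=\int T_{N1}\big(k(u)\phi^2x_N\big)dx=\int k(u)\big(w\phi^2+2x_N\phi\,T_{N1}\phi\big)dx.$$
We use $|x_N|\le R$, which follows from (6.5), and let $k$ increase to one.

If in addition $\phi=0$ for large $|x'|$, then for a.e. $t\in(-R,R)$,

$$\int_{\Sigma_t}\phi^2d\mathcal H^{N-1}\le C\,\mathcal H^{N-1}\big(\Sigma_t\cap\{\phi\ne0\}\big)^{\frac2{N-1}}\int_{\Sigma_t}|T\phi|^2d\mathcal H^{N-1}.\tag{6.7}$$

To see this, we form $\widehat{\phi^2}$ with $x_1$ in the role of $x_N$ and with $G$ a large ball. Since $b/2\le\partial_1u\le|\nabla u|\le\Lambda$ where $\phi\ne0$, the integral of $\widehat{\phi^2}(\cdot,t)$ is comparable to the left-hand side of (6.7). This function has compact support and vanishes outside the projection of $\Sigma_t\cap\{\phi\ne0\}$. By (4.12), its total variation is at most $C\int_{\Sigma_t}|\phi||T\phi|$. The Sobolev inequality in $BV(\mathbb R^{N-1})$ and Hölder's inequality give (6.7).

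Finally, let $\Gamma$ be a nondecreasing $C^1$ function on $(-\infty,b]$ which vanishes on $(-\infty,b/2]$. Assume that $\chi(t)=\int_0^t(\Gamma')^2$ satisfies $\chi\le H\Gamma'$ for some bounded function $H\ge0$. Then (4.1), with $\zeta^2$ in place of $\zeta$, and (4.4) give

$$\int\zeta^2|T\Gamma(w)|^2dx\le C\int H(w)^2|\nabla\zeta|^2dx.\tag{6.8}$$

*Step* 6. We show that $w$ is close to $b$ only on a small set. Let $L$ be large, $d\in(b/2,b)$, and $Q_R=\{|x'|<LR,\ |u|<R\}$. We take

$$\Gamma(t)=\int_0^t\frac{(r-b/2)^+}{2b-d-r}\,dr.$$

We may use $H=b$ in (6.8), and $\Gamma(d)\to\infty$ as $d\to b$.

Let $\zeta_0=e^{-|x'|/(LR)}$. We apply (6.6) to $\zeta_0\Gamma(w)$ on $\{|u|<2R\}$. All the integrals are finite by (4.2) and (6.5). For large $L$, independently of $d$, the term containing $\nabla\zeta_0$ is absorbed by the left-hand side. We then use (6.8), by approximation, with $\zeta_0$ times a cutoff in $x_N$ at scale $R$. This gives

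$$\int_{\{|u|<2R\}}\zeta_0^2\,\Gamma(w)^2dx\le CR^2\int_{\{|u|<2R\}}\zeta_0^2\,|T\Gamma(w)|^2dx\le CL^{N-1}R^N.$$

Thus $|Q_{2R}\cap\{w>d\}|\le CL^{N-1}R^N/\Gamma(d)^2$. We call $t\in(-2R,2R)$ a *good level* if

$$\mathcal H^{N-1}\big(\Sigma_t\cap Q_{2R}\cap\{w>d\}\big)\le(R/L)^{N-1}.$$

By the coarea formula, we can choose $d=d(L)<b$ such that, for every $R$, the remaining levels have measure at most $R/2$.

*Step* 7. Let $v=((w-d)^+)^2$ and

$$J(R)=\int_{Q_R}\big(|Tv|^2+R^{-2}v^2\big)dx.$$

Let $\zeta_1(x')$ be a cutoff between $B'_{LR}$ and $B'_{2LR}$, and put $\phi=\zeta_1v$. By Step 6, there is a Lipschitz function $\Theta$ which equals one on $[-R,R]$ and zero outside $(-2R,2R)$, and whose derivative is bounded by $2/R$ and vanishes a.e. outside the good levels.

We apply (6.8) with $\Gamma(t)=H(t)=((t-d)^+)^2$ and $\zeta=\Theta(u)\zeta_1$. We then use the coarea formula and (6.7) on the good levels. This gives

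$$\begin{aligned}\int_{\{|u|<R\}}|T\phi|^2dx&\le C\int\Theta'(u)^2\phi^2dx+\frac C{L^2R^2}\int_{Q_{2R}}v^2dx\\&\le\frac C{L^2}\int_{\{|u|<2R\}}|T\phi|^2dx+\frac C{L^2R^2}\int_{Q_{2R}}v^2dx\le\frac C{L^2}J(2R).\end{aligned}$$

With (6.6), we get $J(R)\le CL^{-2}J(2R)$, where $C$ does not depend on $L$, $d$ or $R$. We fix $L$ such that $CL^{-2}\le2^{-N}$. On the other hand, (4.2), (4.4) and (6.5) give $J(R)\le C_LR^{N-2}$. Therefore
$$J(R)\le2^{-jN}J(2^jR)\to0\quad\text{as }j\to\infty.$$
This means that $w\le d<b$ a.e., which contradicts the definition of $b$.

We have shown that $\partial_1u\le0$. The same holds in every horizontal direction, so $\nabla_{x'}u=0$. Then $\sigma=\sigma_Ne_N$, and $\operatorname{div}\sigma=0$ and (6.4) give $\sigma\equiv e_N$. ∎

*Proof of Theorem* 3.3. For $\mu=0$, the function $u$ is harmonic. Let $\mu>0$. In view of the last assertion of Lemma 4.1, translation, scaling and Campanato's characterization, it suffices to prove

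$$E(r)\le Cr^{2\gamma_0}\qquad\forall\,r\le1\tag{6.9}$$

for $\mu$-solutions in $B_2$ with $s\le4$ and $0<\mu\le1$.

*Step* 1. Let $\mu=1$. There is $r_0>0$ such that every such solution has $E(r)\le\varepsilon_0$ for some $r\in[r_0,1]$. Otherwise we could find $u_n$ with $u_n(0)=0$ and $E_n>\varepsilon_0$ on $[n^{-2},1]$, and a limit of $nu_n(x/n)$ would contradict Proposition 6.1. Proposition 5.1, applied at that scale, gives (6.9) with the exponent $\gamma_1$.

*Step* 2. Let $\mu<1$. We claim that there is a universal $\delta\in(0,1)$ such that either $s\le4(1-\delta)$ in $B_1$, or the assumptions of Lemma 5.2 hold.

Indeed, take a sequence with $\operatorname{ess\,sup}_{B_1}s_n\to4$. The functions $4-\max\{s_n,1\}$ are nonnegative and superharmonic. By the weak Harnack inequality, they tend to zero in $L^1(B_1)$. By (4.2) and (2.3), a subsequence of $\sigma_n$ converges in $L^2(B_1)^N$ to a harmonic field of modulus $4$, which must be constant. So Lemma 5.2 applies for large $n$, and the claim follows.

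In the first case of the claim, we rescale $B_1$ to $B_2$, divide by $1-\delta$ and repeat. After $j$ repetitions, $s\le4(1-\delta)^j$ in $B_{2^{1-j}}$. We stop when Lemma 5.2 applies, or when $(1-\delta)^j\le\mu$ for the first time. In the latter case, Step 1 applies to a rescaling of $u/\mu$. At the stopping index $j$ we thus have

$$E(r)\le C(1-\delta)^{2j}(2^jr)^{2\gamma_1}\quad\text{for }r\le2^{-j}.$$

We also have $E(r)\le C(1-\delta)^{2i}$ for $r\le2^{-i}$ and $i\le j$. This proves (6.9) with $\gamma_0=\min\{\gamma_1,-\log_2(1-\delta)\}$. The last assertion of the theorem follows by letting $R\to\infty$ in (3.2). ∎

## 7. A counterexample to higher smoothness for the torsion problem.

**THEOREM 7.1.** *Let $N=2$, $f=1$, $\Lambda>1$ and $p>2$. There exist a bounded convex domain $\Omega$ with analytic boundary and $\kappa\in(0,|\Omega|)$ such that $\hat\sigma\notin W^{1,p}_{loc}(\Omega)^2$ and $\hat\sigma\notin C^{0,\gamma}_{loc}(\Omega)^2$ for every $\gamma>1/2$.*

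*Proof.* We identify $\mathbb R^2$ with $\mathbb C$. Near the radial field $\sigma(z)=z$, we construct $\sigma$ and $\lambda$ such that $\operatorname{div}\sigma=2$, $\operatorname{curl}(\lambda\sigma)=0$, and $\lambda$ satisfies the conditions in (2.3) with $\mu=1$. The mixed zone is built from characteristics, as is usual in plasticity (see [1]).

*Step* 1. Fix an integer $m\ge1/(p-2)$. Let $h$ be a small element of the real span of $\operatorname{Re}z^n$ and $\operatorname{Im}z^n$, $2\le n\le m+1$. The field $\sigma_0=z+\nabla h$ is close to the identity in $B_3$. Define $z_0(\varphi)$ and real functions $a(\varphi)$, $b(\varphi)$ by

$$\sigma_0(z_0(\varphi))=e^{i\varphi},\qquad z_0'=(a+ib)e^{i\varphi}.$$

By the analytic implicit function theorem, these functions extend holomorphically to any given strip $|\operatorname{Im}\varphi|\le C$ when $h$ is small. As $h\to0$, we have $z_0\to e^{i\varphi}$, $a\to0$ and $b\to1$ uniformly there.

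The differential at zero of the map $h\mapsto a$ sends $\operatorname{Re}(dz^n)$ to $-n(n-1)\operatorname{Re}(ide^{in\varphi})$. It is thus an isomorphism onto the trigonometric polynomials with frequencies $2,\dots,m+1$. These form the solution space of a linear differential equation of order $2m$. Hence $h\mapsto(a(0),\dots,a^{(2m-1)}(0))$ is a local diffeomorphism at zero. We can therefore choose $h$ arbitrarily small such that $a$ has a zero of order exactly $m$ at $\varphi=0$.

Inside the curve $z_0$, we set $\sigma=\sigma_0$ and $\lambda=1$. There $|\sigma|<1$.

*Step* 2. Consider the circular arcs

$$Z(\varphi,t)=z_0(\varphi)+\tfrac12\big(e^{i(\varphi+t)}-e^{i\varphi}\big),\qquad J=\partial_\varphi Z\cdot e^{i(\varphi+t)}=a\cos t+(b-\tfrac12)\sin t.$$

Let $t_1(\varphi)$ be the small solution of $J=a/\Lambda$. It is analytic, its sign is opposite to that of $a$, and $|t_1|$ is comparable to $|a|$. As $t$ goes from $0$ to $t_1$, the function $J$ goes monotonically from $a$ to $a/\Lambda$.

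For $\tau\in[0,1]$, the closed curve $\varphi\mapsto Z(\varphi,\tau t_1(\varphi))$ is $C^1$ close to the unit circle, so it is a polar graph. The Jacobian with respect to $(\tau,\varphi)$ is $-t_1J/2$, which is positive where $a\ne0$. These graphs therefore move strictly outward as $\tau$ increases, except at the finitely many points where $a=0$, which stay fixed. Consequently, the arcs cover exactly once the open region between the curves $z_0$ and $z_1=Z(\cdot,t_1)$. In this region we set

$$\sigma(Z(\varphi,t))=e^{i(\varphi+t)},\qquad\lambda=a/J\in[1,\Lambda].$$

The divergence of the unit field $\sigma$ is the derivative of its angle in the direction $i\sigma$. Since $\partial_tZ=i\sigma/2$, it equals $2$. Moreover, the form $\lambda\sigma\cdot dZ=a(\varphi)\,d\varphi$ is closed.

*Step* 3. Outside $z_1$, we set $\lambda=\Lambda$ and $\sigma=z+\overline{H(z)}$, where $H$ is the holomorphic function determined by

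$$H(z_1(\varphi))=e^{-i(\varphi+t_1(\varphi))}-\overline{z_1(\varphi)},\qquad\varphi\in\mathbb R.$$

As functions of $e^{i\varphi}$, both $z_1$ and the right-hand side extend holomorphically to the annulus of radii $1/4$ and $4$. As $h\to0$, they tend to the identity and to zero, respectively. Hence $H$ is well defined and small on $\{1/3<|z|<3\}$. In particular, $|\sigma|$ increases along rays in this part of $B_{5/2}$, and so $|\sigma|>1$ there.

The functions $\sigma$ and $\lambda$ are bounded. They are continuous across both curves, except possibly at finitely many points. Thus $\operatorname{div}\sigma=2$ and $\lambda\sigma=\nabla V$ in $B_{5/2}$, for a Lipschitz function $V$. Near $|z|=2$, the field $\nabla V$ is $C^1$ close to $\Lambda z$. So the level curve of $V$ through $z=2$ bounds a convex domain $\Omega$ with analytic boundary.

Put $\hat\theta=(\lambda-1)/c$ and $\kappa=\int_\Omega\hat\theta\,dx$. The corresponding state for $f=1$ is $(V(2)-V)/2$, and its flux is $\hat\sigma=-\sigma/2$. For every admissible $\theta$, the principle of minimum complementary energy gives

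$$\int_\Omega\frac{|\nabla u_\theta|^2}{1+c\theta}\,dx\le\int_\Omega(1+c\theta)|\hat\sigma|^2dx\le\int_\Omega(1+c\hat\theta)|\hat\sigma|^2dx.$$

The second inequality holds because $(\hat\theta-\theta)(|\hat\sigma|^2-1/4)\ge0$ and $\int_\Omega\theta\,dx\le\kappa$. Thus $\hat\theta$ solves (1.1).

*Step* 4. In the mixed zone, $\partial_\varphi Z=J\sigma+k\,\partial_tZ$ with $k$ close to $2$. The derivative of the angle $\varphi+t$ in the direction $\sigma$ is therefore $(1-k)/J$, and $|\nabla\sigma|\ge1/(2|J|)$. The area element is $\frac12|J|\,dt\,d\varphi$, and both $|J|$ and $|t_1|$ are comparable to $|a|$. Since $m(p-2)\ge1$, integration over the mixed zone gives

$$\int|\nabla\sigma|^pdx\ge\frac1C\int_0^{2\pi}|a(\varphi)|^{2-p}d\varphi=\infty.$$

Finally, let $\tilde\varphi=\varphi+t_1(\varphi)/(2b(\varphi))$. Taylor's formula gives $|z_1(\varphi)-z_0(\tilde\varphi)|\le Ca(\varphi)^2$. The values of $\sigma$ at these two points are $e^{i(\varphi+t_1)}$ and $e^{i\tilde\varphi}$, which differ by at least $|a(\varphi)|/C$. Letting $\varphi\to0$ excludes every exponent $\gamma>1/2$. ∎

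*Remark* 2. In particular, even for $N=2$ and analytic data, Theorem 3.1 cannot be obtained from a gain of integrability for $\nabla\hat\sigma$ depending only on $\Lambda$, followed by the Sobolev embedding.

## 8. An application to the first eigenvalue.

The relaxed problem for the least first eigenvalue is

$$\min\Big\{\int_\Omega\frac{|\nabla u|^2}{1+c\theta}\,dx:\ u\in H^1_0(\Omega),\ \|u\|_{L^2(\Omega)}=1,\ \theta\in L^\infty(\Omega;[0,1]),\ \int_\Omega\theta\,dx\le\kappa\Big\}.\tag{8.1}$$

The next result strengthens the first assertion of [3, Theorem 4.2].

**THEOREM 8.1.** *Let $\eta$ and $\gamma$ be as in Theorem 3.1, and let $U$ satisfy the assumption on $U\cap\partial\Omega$ made there. For every solution $(\hat\theta,\hat u)$ of (8.1) and every open set $O\Subset U$, the flux $\nabla\hat u/(1+c\hat\theta)$ belongs to $C^{0,\gamma}(\overline{O\cap\Omega})^N$.*

*Proof.* Let $\ell$ be the minimum in (8.1). By [3, Lemma 4.1 and (4.7)] and homogeneity, $\hat\theta$ solves (1.1) for $f=\ell\hat u$, with state $\hat u$. A Dirichlet eigenfunction of a uniformly elliptic operator in divergence form on a bounded open set is bounded. Hence $f\in L^\infty(\Omega)$, and $f$ is the divergence of a $C^{0,\eta}$ field. Theorem 3.1 applies. ∎
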